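# AN EXPLICIT MAXIMIZATION TECHNIQUE FOR PROBABILISTIC FUNCTIONS OF STATIONARY FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper extends the maximization principle of Baum, Petrie, Soules and Weiss [2] so that it gives a closed reestimation formula for the transition matrix of a *stationary* hidden chain. The chain is finite and irreducible, with any number of states and any prescribed pattern of zeros. The extension rests on a sharp inequality for stationary distributions.

Let $s\ge2$ and let $E\subset\{1,\dots,s\}^2$ be the edge set of a strongly connected directed graph, loops being allowed. Let $\mathcal A$ be the set of stochastic matrices $A=(a_{jk})$ which are positive exactly on $E$, and let $\pi(A)$ be the stationary distribution of $A$. Let $f_i(\phi,\cdot)$, $i=1,\dots,s$, be densities depending on a parameter $\phi$ in an open subset $\Phi$ of a Euclidean space. For $\lambda=(A,\phi)\in\Lambda=\mathcal A\times\Phi$, a record $y_1,\dots,y_T$ of the stationary process has likelihood

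$$\sum_{x_0,\dots,x_T=1}^{s}\pi_{x_0}(A)\prod_{t=1}^{T}a_{x_{t-1}x_t}f_{x_t}(\phi,y_t).\tag{1}$$

We allow $R\ge1$ independent records of arbitrary positive lengths, and write $P(\lambda)$ for the product of their likelihoods. Derivatives on $\mathcal A$ are taken within its affine hull.

Theorem 2.1 of [2] says that $P$ does not decrease when an auxiliary function $Q$ does not decrease. Maximizing $Q$ defines a transformation $\mathcal T$, which generalizes that of [1] and is now regarded as a case of the EM algorithm [7]. The formulas of [2] for $\mathcal T$ require the initial distribution to be a parameter separate from $A$. In (1) it is not, and the part of $Q$ which involves the new matrix $A'$ is

$$Q_1(A')=\sum_i\gamma_i\log\pi_i(A')+\sum_{(j,k)\in E}n_{jk}\log a'_{jk}.\tag{2}$$

Here $\gamma_i$ and $n_{jk}$ are the posterior expected numbers of starts at $i$ and of transitions from $j$ to $k$. The first sum cannot simply be dropped. For the fully observed path $1,1,2,2,1$, dropping it sends every $A$, including the maximum likelihood estimate, to the matrix with all entries $\frac12$, which is not a critical point of $P$.

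The usual remedy is to maximize (2) numerically at each iteration; see [4] and [15, Section 4.2.5]. For an observed chain with two states, existence and uniqueness of the solution of the likelihood equations are treated in [3]. Since $\pi$ is a rational function of $A$, one may also use the growth transformation of [8] for rational functions, which is the closest earlier result that we know. Its guaranteed step is governed by a constant which must be large enough to make all coefficients of an auxiliary polynomial nonnegative.

We show that it suffices to add to $n_{jk}$ explicit nonnegative numbers formed from mean first passage times. Let $H_{jk}$ be the mean time to reach $k$ from $j$ under $A$, with $H_{jj}=0$, and put

$$c_j=\sum_l\pi_l(H_{jl}+H_{lj}),\qquad h_j=\sum_i\gamma_iH_{ji}.$$

The reestimation formula is

$$\bar a_{jk}=\frac{n_{jk}+\pi_ja_{jk}(Rc_j+h_j-h_k)}{\sum_l n_{jl}+R\pi_j(c_j+1)-\gamma_j}.\tag{3}$$

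Section 2 contains the inequality (Theorem 2.1), the extended principle (Theorem 2.2), and a proof that the weights are best possible for cyclic chains of every size. Section 3 concerns positive smooth densities whose own reestimation step is well defined. There we show that (3) increases $P$ except at critical points (Theorem 3.1). We also show that it secures a fraction $1-O(1/T)$ of the largest possible gain in $Q$, provided the passage times are bounded and each $n_{jk}$ is of order $T\pi_ja_{jk}$.

Section 4 gives a condition on $E$ under which (2) always has exactly one critical point. The condition is also necessary when $E$ contains all loops and several records are allowed (Theorem 4.1). It holds for unrestricted chains with any number of states.

**2. An inequality for stationary distributions.** Fix $A\in\mathcal A$. Let $\mathbf 1$ be the vector of ones and $e_l$ the $l$th unit vector. Conditioning on the first step, and using the mean return time $1/\pi_l$, gives

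$$(I-A)H_{\cdot l}=\mathbf 1-e_l/\pi_l.\tag{4}$$

We need two classical consequences of (4); see [9]. First, $I-A$ annihilates the vector $\sum_l\pi_lH_{\cdot l}$, so $\kappa=\sum_l\pi_lH_{kl}$ does not depend on $k$. This is Kemeny's constant. Second, delete row and column $l$ from $I-A$, invert, and restore that row and column as zeros. The resulting matrix $N^l$ satisfies

$$N^l_{kj}=\pi_j(H_{kl}+H_{lj}-H_{kj}).\tag{5}$$

Indeed, the right side vanishes if $k=l$ or $j=l$. For $j\ne l$, regard it as a vector indexed by $k$; by (4), its image under $I-A$ agrees with $e_j$ off the coordinate $l$.

For $A'\in\mathcal A$ write $\pi'=\pi(A')$ and

$$\delta_{jk}=\log\frac{a'_{jk}}{a_{jk}},\qquad D_j=-\sum_ka_{jk}\delta_{jk}\ge0.$$

Thus $D_j$ is the Kullback–Leibler divergence between the $j$th rows. Sums over pairs $(j,k)$ run over $E$. Define

$$w^i_{jk}=\pi_ja_{jk}(c_j+H_{ji}-H_{ki}).$$

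THEOREM 2.1. *For each state $i$ the numbers $w^i_{jk}$ are nonnegative and have sum $2\kappa$. For every $A'\in\mathcal A$,*

$$0\ \le\ \log\frac{\pi'_i}{\pi_i}-\sum_{j,k}w^i_{jk}\delta_{jk}\ \le\ \sum_j\pi_j(c_j+H_{ij}+H_{ji})D_j.\tag{6}$$

For a nonnegative matrix $W$, let $\Delta_k(W)$ be the determinant of $I-W$ with row and column $k$ deleted. Let $\Delta_{kl}(W)$ be the same with both $k$ and $l$ deleted, an empty determinant being $1$. For $0\le t\le1$ let $W_t$ have entries $a_{jk}e^{t\delta_{jk}}$ on $E$ and zero elsewhere, so that $W_0=A$ and $W_1=A'$.

The concavity of each $\log\Delta_k(W_t)$ is familiar and follows by the method of Kingman [10]. A sum of log concave functions is not usually log concave. The main point of the proof is that this particular sum is.

LEMMA 2.1. *The functions $\Delta_k(W_t)$ are positive and log concave on $[0,1]$, and so is $\sum_k\Delta_k(W_t)$.*

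PROOF. By the inequality of the arithmetic and geometric means, the row sums of $W_t$ are at most $1$. Since $W_t$ is irreducible, each proper principal submatrix $V_t$ has spectral radius less than $1$. Hence $\det(I-V_t)>0$ and

$$-\log\det(I-V_t)=\sum_{n\ge1}n^{-1}\operatorname{tr}V_t^n.$$

The right side is a sum of exponentials in $t$ with nonnegative coefficients, and so is convex. Thus $\ell_k(t)=\log\Delta_k(W_t)$ and $\ell_{kl}(t)=\log\Delta_{kl}(W_t)$ are concave.

Fix $k\ne l$ and put $g=\exp(\ell_l-\ell_{kl})$. By the Schur complement formula and the geometric series, $1-g(t)$ is the total $W_t$-weight of the walks of positive length from $k$ to $k$ whose intermediate states avoid $k$ and $l$. This too is a sum of exponentials with nonnegative coefficients. So $g''\le0$, and

$$-\ell_l''=-\ell_{kl}''-g''/g+(g'/g)^2\ \ge\ (\ell_l'-\ell_{kl}')^2.$$

Now fix $t$, put $\sigma_l=(-\ell_l'')^{1/2}$, and consider the intervals $J_l=[\ell_l'-\sigma_l,\ \ell_l'+\sigma_l]$. We have just shown that $\ell_{kl}'\in J_l$, and by symmetry $\ell_{kl}'\in J_k$. Finitely many intervals which meet in pairs have a point in common; call it $\xi$. With $p_k=e^{\ell_k}/\sum_le^{\ell_l}$ we obtain

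$$\begin{aligned}\Big(\log\sum_ke^{\ell_k}\Big)''&=\sum_kp_k\ell_k''+\sum_kp_k\Big(\ell_k'-\sum_lp_l\ell_l'\Big)^2\\&\le-\sum_kp_k\sigma_k^2+\sum_kp_k(\ell_k'-\xi)^2\ \le\ 0.\qquad\square\end{aligned}$$

PROOF OF THEOREM 2.1. Let $\tau_i(W)$ be the determinant of $\operatorname{diag}(W\mathbf 1)-W$ with row and column $i$ deleted. The matrix tree theorem [5] states that $\tau_i(W)$ is the sum, over all spanning trees directed toward $i$, of the product of the entries of $W$ along the edges of the tree. Hence $\tau_i(W_t)$ and $\sum_l\tau_l(W_t)$ are sums of exponentials with positive coefficients, and are log convex.

For $W\in\mathcal A$ we have $\tau_i(W)=\Delta_i(W)$. These numbers are proportional to $\pi_i(W)$, because the adjugate of $I-W$ is a multiple of $\mathbf 1\pi(W)$. Therefore the two functions

$$L(t)=\log\frac{\tau_i(W_t)}{\sum_l\Delta_l(W_t)},\qquad U(t)=\log\frac{\Delta_i(W_t)}{\sum_l\tau_l(W_t)}$$

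both equal $\log\pi_i$ at $t=0$ and $\log\pi_i'$ at $t=1$. By Lemma 2.1, $L$ is convex and $U$ is concave. Hence

$$L'(0)\le\log(\pi_i'/\pi_i)\le U'(0).\tag{7}$$

It remains to compute the derivatives. Let $\partial_{jk}$ denote differentiation in the $(j,k)$ entry of $W$, at $W=A$. By (5),

$$\begin{aligned}\partial_{jk}\log\tau_i&=N^i_{jj}-N^i_{kj}=\pi_j(H_{ji}-H_{ki}+H_{kj}),\\-\partial_{jk}\log\Delta_i&=N^i_{kj}=\pi_j(H_{ki}+H_{ij}-H_{kj}).\end{aligned}$$

Both quantities are nonnegative, by the triangle inequality for passage times. Averaging over $i$ with weights $\pi_i$, and using the constancy of $\kappa$, gives

$$\partial_{jk}\log\sum_l\tau_l=\pi_jH_{kj},\qquad-\partial_{jk}\log\sum_l\Delta_l=\pi_j(c_j-H_{kj})\ge0.$$

It follows that $w^i_{jk}\ge0$ and that

$$L'(0)=\sum_{j,k}w^i_{jk}\delta_{jk},\qquad U'(0)=-\sum_{j,k}\pi_ja_{jk}(H_{ki}+H_{ij})\delta_{jk}.$$

The difference $U'(0)-L'(0)$ is the right side of (6), so (7) proves (6). Finally, (4) gives

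$$\sum_kw^i_{jk}=\pi_j(c_j+1)-1_{\{i=j\}}.\tag{8}$$

The sum of (8) over $j$ is $\sum_j\pi_jc_j=2\kappa$. $\square$

Averaging the first inequality of (6) with weights $\pi_i$ gives the following bound.

COROLLARY 2.1. *For all $A,A'\in\mathcal A$,*

$$\sum_i\pi_i\log\frac{\pi_i}{\pi_i'}\ \le\ \sum_{j,l}\pi_j\pi_l(H_{jl}+H_{lj})\,D_j.$$

The coefficients depend on $A$ alone, and $A'$ need not be near $A$. Passage times were used to bound $|\pi_i-\pi_i'|$ by Cho and Meyer [6], and entrywise relative bounds are given in [13]. The coefficient $\pi_jc_j$ of $D_j$ also occurs in the work of Propp and Wilson [12]. It is the mean number of draws from row $j$ which Wilson's algorithm makes to generate a spanning tree whose root has law $\pi$.

We can now extend the principle of [2]. Let $(X,\mu)$ be a measure space, and let $\lambda\mapsto A(\lambda)$ map an arbitrary parameter set into $\mathcal A$. Let $p(x,\lambda)$ be positive and integrable in $x$, and let $\nu_1(x),\dots,\nu_s(x)$ be bounded nonnegative measurable functions. Put

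$$P(\lambda)=\int_Xp(x,\lambda)\prod_i\pi_i(A(\lambda))^{\nu_i(x)}\,d\mu(x).$$

Let $\mathbb E_\lambda$ denote expectation for the probability measure proportional to the integrand, and suppose that each $\log p(\cdot,\lambda')$ is integrable for it. Let $\gamma_i=\mathbb E_\lambda\nu_i$ and $w_{jk}=\sum_i\gamma_iw^i_{jk}$, the $w^i_{jk}$ being computed at $A(\lambda)$. Define

$$\begin{aligned}Q(\lambda,\lambda')&=\mathbb E_\lambda\log p(x,\lambda')+\sum_i\gamma_i\log\pi_i(A(\lambda')),\\Q^*(\lambda,\lambda')&=\mathbb E_\lambda\log p(x,\lambda')+\sum_{j,k}w_{jk}\log a_{jk}(\lambda').\end{aligned}$$

The first is the auxiliary function of [2] divided by $P(\lambda)$. The second does not contain the stationary distribution of the new matrix.

THEOREM 2.2. *Under these assumptions, for all $\lambda$ and $\lambda'$,*

$$\log\frac{P(\lambda')}{P(\lambda)}\ \ge\ Q(\lambda,\lambda')-Q(\lambda,\lambda)\ \ge\ Q^*(\lambda,\lambda')-Q^*(\lambda,\lambda).$$

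*In particular, any step which increases $Q^*$ increases $P$.*

PROOF. The first inequality is Jensen's inequality for $\mathbb E_\lambda$, as in [2]. For the second, multiply the first inequality of (6) by $\gamma_i$ and sum over $i$. $\square$

When all $\nu_i$ vanish, this is the inequality of Theorem 2.1 of [2]. We show next that the weights cannot be improved in general, whatever the number of states.

PROPOSITION 2.1. *Let $E$ consist of the loops and the edges $(j,j+1)$, with indices modulo $s$. Fix $A\in\mathcal A$ and numbers $\gamma_i\ge0$, and let $w_{jk}=\sum_i\gamma_iw^i_{jk}$. Suppose that real numbers $v_{jk}$ satisfy*

$$\sum_i\gamma_i\log(\pi_i'/\pi_i)\ge\sum_{j,k}v_{jk}\delta_{jk}\qquad\text{for all }A'\in\mathcal A.$$

*Then $v_{jk}=w_{jk}+t_ja_{jk}$ with all $t_j\ge0$, so that $\sum v_{jk}\delta_{jk}\le\sum w_{jk}\delta_{jk}$ for all $A'$. In particular, no coefficient $\pi_jc_j$ in Corollary 2.1 can be lowered for these chains.*

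PROOF. Both $\sum v_{jk}\delta_{jk}$ and $\sum w_{jk}\delta_{jk}$ touch the left side from below at $A'=A$. Their differentials on $\mathcal A$ therefore agree there, which means that $v_{jk}-w_{jk}=t_ja_{jk}$ for some real $t_j$.

Put $q_j=a_{j,j+1}$ and $C=\sum_j1/q_j$. Then $\pi_jq_j=1/C$, and $H_{jl}+H_{lj}=C$ for $j\ne l$, so $c_j=C-1/q_j$. Also $H_{ji}-H_{j+1,i}$ equals $1/q_j$ if $j\neq i$ and $-c_i$ if $j=i$. Hence $w_{j,j+1}=\sum_{i\ne j}\gamma_i$.

Let $q_j'\to0$ with the other rows fixed. Since $\pi_i'$ is proportional to $1/q_i'$, the hypothesis becomes

$$w_{j,j+1}\log q_j'\ge v_{j,j+1}\log q_j'+O(1).$$

Thus $t_j\ge0$, and $\sum(v_{jk}-w_{jk})\delta_{jk}=-\sum t_jD_j\le0$. The last assertion is the case $\gamma=\pi$. $\square$

**3. The transformation $\mathcal S$ and applications.** We return to the likelihood (1). Here $X$ is the set of $R$-tuples of paths in $E$ of the given lengths, $\nu_i(x)$ is the number of these paths which start at $i$, and $p$ is the product of the factors $a_{jk}$ and $f_i$. Let $t$ index the observations of all the records. We assume the following about the densities.

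(F) *Each $f_i(\phi,y_t)$ is positive and continuously differentiable in $\phi$. For all positive weights $g_t(i)$, the function*

$$Q_2(\phi')=\sum_{t,i}g_t(i)\log f_i(\phi',y_t)$$

*has exactly one critical point $\bar\phi$. This point is its global maximum and depends continuously on the weights.*

Hypothesis (F) holds in the following cases from [2]:

- distributions on a finite alphabet, if every letter is observed;
- Poisson distributions, if some observation is not zero;
- normal densities, gamma densities with positive observations, and the location and scale families of positive smooth strictly log concave densities, if the observations are not all equal.

In each case $Q_2$ is strictly concave in suitable coordinates and attains its maximum, and this gives the continuity. For location $m$ and scale $\sigma$, the coordinates are $1/\sigma$ and $m/\sigma$.

Given $\lambda=(A,\phi)$, let $g_t(i)$ be the posterior probability of state $i$ at observation $t$. These numbers are positive, as are the $n_{jk}$ for $(j,k)\in E$. Define $\mathcal S(\lambda)=(\bar A,\bar\phi)$, with $\bar A$ given by (3).

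THEOREM 3.1. *Under hypothesis* (F), *$\mathcal S$ is a continuous map of $\Lambda$ into itself, and $P(\mathcal S(\lambda))\ge P(\lambda)$. Equality holds if and only if $\lambda$ is a fixed point of $\mathcal S$, and the fixed points of $\mathcal S$ are exactly the critical points of $P$. Every limit point in $\Lambda$ of a sequence $\mathcal S^n(\lambda)$ is a critical point of $P$.*

PROOF. Since $\sum_i\gamma_i=R$, we have $w_{jk}=\pi_ja_{jk}(Rc_j+h_j-h_k)\ge0$ and

$$Q^*(\lambda,\lambda')=\sum_{j,k}(n_{jk}+w_{jk})\log a'_{jk}+Q_2(\phi').\tag{9}$$

By (8), the denominator in (3) is $d_j=\sum_k(n_{jk}+w_{jk})$. Hence $\bar A\in\mathcal A$, and $\mathcal S(\lambda)$ is the only critical point and the only maximum point of $Q^*(\lambda,\cdot)$. Every quantity in (3) is continuous in $\lambda$, and so is $\bar\phi$. By Theorem 2.2, $P(\mathcal S(\lambda))>P(\lambda)$ whenever $\mathcal S(\lambda)\ne\lambda$.

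The same theorem shows that $\log P(\cdot)-Q^*(\lambda,\cdot)$ has a minimum at $\lambda$. So $\lambda$ is critical for $P$ exactly when it is critical for $Q^*(\lambda,\cdot)$, that is, when $\mathcal S(\lambda)=\lambda$.

Finally, let $\lambda^*\in\Lambda$ be a limit point of the iterates. By continuity, $P(\lambda^*)$ and $P(\mathcal S(\lambda^*))$ both equal the limit of the monotone sequence $P(\mathcal S^n(\lambda))$. Thus $\lambda^*$ is fixed. $\square$

The numbers $\gamma_i$, $n_{jk}$ and $g_t(i)$ come from the forward and backward recursions of [2]. The only further work is to find $\pi$ and $H$. Since $H_{jk}=(Z_{kk}-Z_{jk})/\pi_k$ with $Z=(I-A+\mathbf 1\pi)^{-1}$, this takes $O(s^3)$ operations, whatever the lengths of the records.

Any sufficiently short gradient step would also increase $P$. The second inequality of (6) shows that the step (3) does much more: under the condition below it gains nearly as much as an exact maximization of $Q$. Put

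$$b_j=\pi_j\sum_i\gamma_i(c_j+H_{ij}+H_{ji}),\qquad\theta=\max_{(j,k)\in E}\frac{b_ja_{jk}}{n_{jk}+w_{jk}}.$$

PROPOSITION 3.1. *Under hypothesis* (F), *if $\theta<1$ then*

$$Q(\lambda,\mathcal S(\lambda))-Q(\lambda,\lambda)\ \ge\ (1-\theta)\sup_{\lambda'\in\Lambda}\,[Q(\lambda,\lambda')-Q(\lambda,\lambda)].$$

*For a single record of length $T$, if $n_{jk}\ge\beta T\pi_ja_{jk}$ on $E$ with $\beta>0$, then $\theta\le4\max_{j,k}H_{jk}/(\beta T)$.*

PROOF. The terms in $\phi'$ are the same in $Q$ and $Q^*$, and $\bar\phi$ maximizes them. So it suffices to treat $Q_1$. For $r>0$ let

$$\psi(r)=r\log r-r+1=(r-1)^2\int_0^1\frac{(1-t)\,dt}{1+t(r-1)}.$$

Put $r_{jk}=\bar a_{jk}/a_{jk}$. The two halves of (6) give

$$Q_1(\bar A)-Q_1(A)\ge\sum_{j,k}d_ja_{jk}\psi(r_{jk}),\tag{10}$$

$$Q_1(A')-Q_1(A)\le\sum_{j,k}(d_j\bar a_{jk}-b_ja_{jk})\delta_{jk}.\tag{11}$$

Fix $j$ and put $\varepsilon=b_j/d_j$. The definition of $\theta$ gives $\varepsilon\le\theta r_{jk}$ for every edge $(j,k)$. Averaging with weights $a_{jk}$ gives $\varepsilon\le\theta$. Thus the numbers $\tilde r_{jk}=(r_{jk}-\varepsilon)/(1-\varepsilon)$ are positive, and $\sum_ka_{jk}\tilde r_{jk}=1$. The contribution of row $j$ to (11) is

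$$d_j(1-\varepsilon)\sum_ka_{jk}\tilde r_{jk}\delta_{jk}\ \le\ d_j(1-\varepsilon)\sum_ka_{jk}\psi(\tilde r_{jk}),$$

the maximum being attained at $a'_{jk}=a_{jk}\tilde r_{jk}$. Since $\varepsilon\le\theta\,(1+t(r_{jk}-1))$ for $0\le t\le1$,

$$(1-\varepsilon)\psi(\tilde r_{jk})=(r_{jk}-1)^2\int_0^1\frac{(1-t)\,dt}{1+t(r_{jk}-1)-\varepsilon}\ \le\ \frac{\psi(r_{jk})}{1-\theta}.$$

Summing over $j$ and comparing with (10) proves the first assertion. For one record, $b_j\le4\pi_j\max_{k,l}H_{kl}$, which proves the second. $\square$

*Applications of Theorem 2.2 to other models.* The function (9) has the form which the auxiliary function takes for a known initial distribution, with $n_{jk}$ replaced by $n_{jk}+w_{jk}$. Suppose a submodel of $\mathcal A$ has a closed formula for maximizing $\sum n_{jk}\log a'_{jk}$ at arbitrary positive counts, as happens when certain rows are required to be equal. The same formula, applied to $n_{jk}+w_{jk}$, then gives a step which does not decrease the stationary likelihood. Stationary chains of higher order are covered by taking words as states and letting $E$ express their overlap.

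There is also a version in continuous time. Let $G=(q_{jk})$ and $G'=(q'_{jk})$ be irreducible generators with the same positive entries. Form $\pi$, $H$, $c$ and $h$ from $G$, and put $w_{jk}=\pi_jq_{jk}(Rc_j+h_j-h_k)$ for $j\ne k$. Apply Theorem 2.1 to $I+\varepsilon G$ and $I+\varepsilon G'$. The stationary distributions do not depend on $\varepsilon$, and the passage times of $I+\varepsilon G$ are $H/\varepsilon$. Letting $\varepsilon\to0$ gives

$$\sum_i\gamma_i\log\frac{\pi_i'}{\pi_i}\ \ge\ \sum_{q_{jk}>0}\Big[w_{jk}\log\frac{q'_{jk}}{q_{jk}}-R\pi_jc_j\,(q'_{jk}-q_{jk})\Big].$$

Suppose the records cover bounded time intervals, and the law of the observations given the hidden path does not involve $G$. The other terms of $Q$ which contain $G'$ are then $\sum(n_{jk}\log q'_{jk}-t_jq'_{jk})$, where $t_j$ is the posterior expected time spent in $j$. Hence the step

$$\bar q_{jk}=\frac{n_{jk}+w_{jk}}{t_j+R\pi_jc_j}$$

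does not decrease the stationary likelihood, provided $n_{jk}>0$ whenever $q_{jk}>0$. It is the stationary counterpart of the formula $n_{jk}/t_j$.

**4. The situations where the exact transformation $\mathcal T$ is applicable.** The transformation of [2] maximizes $Q$ itself, and is found by solving for a unique critical point. We now ask for which patterns $E$ this procedure is valid for (2). The function (2) need not be concave, and the answer depends on the graph.

For a real array $u=(u_{jk})$ on $E$, call $u_j=\sum_ku_{jk}$ its *outflow* at $j$ and $u_j-\sum_ku_{kj}$ its *divergence* at $j$. A *flow* is a nonnegative array. A *circulation* is an array, of any signs, with divergence zero. We say that $E$ *has least flows* if, among the flows with any given attainable divergence, there is one which minimizes the outflows at all states simultaneously.

Call $(\gamma,n)$ *admissible* if $\gamma_i\ge0$, $R=\sum_i\gamma_i>0$, $n_{jk}>0$ on $E$, and

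$$m_j=\sum_kn_{jk}-\gamma_j\ge0\qquad\text{for all }j.$$

The posterior counts of Section 3 are admissible, because every record makes a transition from its initial state.

THEOREM 4.1. (a) *If $E$ has least flows, then for all admissible $(\gamma,n)$ the function $Q_1$ has exactly one critical point in $\mathcal A$. This point is the global maximum, and the Hessian there is negative definite.*

(b) *If $E$ contains all loops and does not have least flows, then there is a finite collection of fully observed records, with admissible counts, for which $Q_1$ has both a global maximum and a critical point which is not a local maximum.*

PROOF. The map $A\mapsto z=(\pi_j(A)a_{jk})$ is a diffeomorphism of $\mathcal A$ onto the set of positive circulations of total mass $1$. Its inverse is $a_{jk}=z_{jk}/z_j$. On the cone of all positive circulations define

$$F(z)=\sum_{j,k}n_{jk}\log z_{jk}-\sum_jm_j\log z_j-R\sum_jz_j.$$

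If $z$ corresponds to $A$ and $t>0$, then $F(tz)=Q_1(A)+R(\log t-t)$. So the critical points of $F$ correspond to those of $Q_1$, and the same is true of local maxima and of nondegenerate maxima.

A linear form vanishes on all circulations exactly when its coefficients have the form $\alpha_j-\alpha_k$. Hence $z$ is critical if and only if, for some numbers $\alpha_j$,

$$\frac{n_{jk}}{z_{jk}}=x_j+\alpha_j-\alpha_k\quad\text{on }E,\qquad\text{where }x_j=R+\frac{m_j}{z_j}.\tag{12}$$

The second derivative of $F$ in the direction of a circulation $v$ is

$$F''(v)=-\sum_{j,k}n_{jk}\frac{v_{jk}^2}{z_{jk}^2}+\sum_jm_j\frac{v_j^2}{z_j^2}.\tag{13}$$

(a) Let $z$ be critical and $v\ne0$. Consider the flow $u_{jk}=v_{jk}^2/z_{jk}$, and let $u^*$ be a least flow with the same divergence. For every real $t$, the array

$$(v_{jk}-tz_{jk})^2/z_{jk}=u_{jk}-2tv_{jk}+t^2z_{jk}$$

is a flow with that divergence. For a given state $j$, take $t=v_j/z_j$ and compare outflows at $j$. This gives $u_j^*\le u_j-v_j^2/z_j$.

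The numbers $x_j$ and $x_j+\alpha_j-\alpha_k$ are positive, and $u-u^*$ is a circulation. Therefore

$$\begin{aligned}\sum_{j,k}n_{jk}\frac{v_{jk}^2}{z_{jk}^2}&\ge\sum_{j,k}(x_j+\alpha_j-\alpha_k)(u_{jk}-u^*_{jk})\\&=\sum_jx_j(u_j-u_j^*)\ \ge\ \sum_jx_j\frac{v_j^2}{z_j}.\end{aligned}$$

By (12) and (13), $F''(v)\le-R\sum_jv_j^2/z_j$. This is negative unless all $v_j$ vanish, and in that case (13) is negative by inspection. Thus every critical point is a nondegenerate local maximum.

We conclude by the topological argument used in [2] and [11]. Since $\log\pi_i\le0$ and $n_{jk}>0$, the function $Q_1$ tends to $-\infty$ at the boundary of $\mathcal A$. Each ascending gradient trajectory therefore stays in a compact set and tends to one of the isolated critical points. The basins of these points are open and disjoint, and they cover the connected set $\mathcal A$. So there is just one critical point, and it is the global maximum.

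(b) Fix an attainable divergence for which there is no least flow. The outflow vectors of the flows with this divergence form a polyhedron in the nonnegative orthant.

Suppose that for every strictly positive vector $x$ the form $\sum_jx_ju_j$ had just one minimum point on this polyhedron. That point is one of finitely many vertices, so it would be locally constant in $x$, and hence constant. Letting $x\to e_j$ would show that it minimizes every coordinate, contrary to our choice.

So there are $x>0$ and two flows $u^1,u^2$, with different outflow vectors, which both minimize $\sum_jx_ju_j$. By linear programming duality there are numbers $\alpha_j$ such that $x_j+\alpha_j-\alpha_k\ge0$ on $E$, with equality wherever $u^1$ or $u^2$ is positive. Multiplying $x$ and $\alpha$ by a constant, we may suppose that all $x_j>2$. Put $v=u^1-u^2$. This is a circulation, and some $v_j\ne0$.

Since $E$ is strongly connected and contains all loops, there are positive rational circulations $z$ with all $z_j=1/s$ and with arbitrarily small off-diagonal entries. For such a $z$ and $0<\varepsilon<1$ define

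$$n_{jk}=z_{jk}(x_j+\varepsilon+\alpha_j-\alpha_k),\qquad\gamma_j=z_j+\sum_kz_{jk}(\alpha_j-\alpha_k).$$

Then $n_{jk}>0$, $\sum_j\gamma_j=1$ and $m_j=(x_j+\varepsilon-1)z_j>0$. By (12), $z$ is a critical point of $F$. Take the off-diagonal entries of $z$ so small that, for all $j$ and all $\varepsilon\in(0,1)$,

$$0<\gamma_j-\sum_{k\ne j}n_{jk}<n_{jj}.\tag{14}$$

This is possible because the middle term tends to $1/s$ and the last to $(x_j+\varepsilon)/s$, uniformly in $\varepsilon$. Then take $\varepsilon$ so small that

$$F''(v)=-\varepsilon\sum_{j,k}\frac{v_{jk}^2}{z_{jk}}+\sum_j(x_j+\varepsilon-1)\frac{v_j^2}{z_j}>0.$$

Now replace the numbers $x_j+\varepsilon$ and $\alpha_j$ by nearby rational numbers in the definitions of $n$ and $\gamma$. The point $z$ remains critical, and all the strict inequalities persist. Multiply $n$ and $\gamma$ by a common denominator, which only multiplies $F$ by a constant.

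The resulting integers are the counts of the following records. For each edge $(j,k)$ with $j\ne k$, take $n_{jk}$ copies of the path $j,k$. For each $j$, take $\gamma_j-\sum_{k\ne j}n_{jk}$ paths which stay at $j$, each making at least one transition and together making $n_{jj}$. This can be done by (14).

For these records, $z$ gives a critical point of $Q_1$ which is not a local maximum. A global maximum exists because $Q_1\to-\infty$ at the boundary. $\square$

For symmetric patterns the condition is easily recognized. A *block* of a connected undirected graph is a maximal connected subgraph having no cut vertex of its own.

COROLLARY 4.1. *Let $E$ be symmetric and contain all loops. Then $Q_1$ has exactly one critical point for all admissible $(\gamma,n)$ if and only if every block of the underlying undirected graph is complete.*

PROOF. Suppose that every block is complete. Loops only add to outflows, so we may ignore them. Removing the edges of a block $B$ leaves one component for each vertex $j$ of $B$. The restriction of a flow to $B$ has, at $j$, a divergence $d^B_j$ equal to the total divergence of the flow over that component. So $d^B_j$ is prescribed, and the outflow from $j$ within $B$ is at least $\max(d^B_j,0)$. All these bounds are attained together by shipping, within each block, directly from the vertices with $d_j^B>0$ to those with $d_j^B<0$. Thus $E$ has least flows.

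Suppose instead that some block contains two nonadjacent vertices $j$ and $k$. By Menger's theorem they are joined by two paths with no common interior vertex. A least flow carrying one unit from $j$ to $k$ would then have zero outflow at every state other than $j$. It would therefore use the edge $(j,k)$, which is absent. Theorem 4.1 now gives both assertions. $\square$

Thus the critical point is unique for unrestricted chains with any number of states, and for birth and death chains. It need not be unique for a chain which stays put or moves to a neighbor on a ring of four or more states. When the graph is a tree, every chain is reversible, and that case is close to the convex methods for reversible chains in [14].

*Application.* Assume (F), and let $E$ have least flows. By Theorem 4.1(a), $Q(\lambda,\cdot)=Q_1+Q_2$ has a single critical point $\mathcal T(\lambda)$, which is its global maximum. The implicit function theorem and (F) show that $\mathcal T$ is continuous. The proof of Theorem 3.1, with $Q$ in place of $Q^*$, then gives $P(\mathcal T(\lambda))>P(\lambda)$ except at the critical points of $P$, which are the fixed points of $\mathcal T$. So the conclusions of [2] hold for the stationary likelihood (1) for these patterns.

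Moreover, the matrix part of $\mathcal T(\lambda)$ can be computed by repeating (3) with $\gamma$ and $n$ held fixed, recomputing only $\pi$, $H$, $c$ and $h$. By Theorem 2.1 and the argument of Theorem 3.1, these inner iterates stay in a compact superlevel set of $Q_1$, and all their limit points are critical points of $Q_1$. By Theorem 4.1(a), they converge to its global maximum. For patterns without least flows we make no such claim, but Theorem 3.1 and Proposition 3.1 remain valid.
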